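# THE PRICE OF NONNEGATIVITY FOR COLLAPSIBLE SMOOTHERS OF d-DIMENSIONAL SPARSE CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

A rule for smoothing the marginal tables of $D$ ordinal variables is *collapsible* if smoothing a table and then summing out a variable gives the same result as summing it out first. The minimax rate of mean summed squared error (MSSE) is found, in two regimes, among all rules that are both collapsible and nonnegative. The sample size is $N$, the tables have dimension $d\ge2$ and $K=k^d$ cells with $kN^{-1/(d+2)}\to\infty$, and the underlying density is periodic, bounded away from zero and has $r\ge2$ bounded derivatives. For fixed and sufficiently large $D$, the rate is $K^{-1}(N^{-2r/(2r+d)}+N^{-4/(d+2)})$. If $D$ exceeds a suitable multiple of $N^{5/(d+4)}$, the rate is $K^{-1}N^{-4/(d+4)}$, so that no such rule, however nonlinear, improves on the rate of a nonnegative kernel estimator. Either requirement alone costs nothing in rate. In particular, for $r=4$ and large fixed $D$, the optimal rate $K^{-1}N^{-8/(d+8)}$ is compatible with both requirements if and only if $d\le4$.

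*AMS subject classifications.* Primary 62H17; secondary 62G07, 62C20.

*Key words and phrases.* Collapsibility, contingency table, kernel estimation, marginal problem, minimax rate, nonnegativity.

## 1. Introduction.

The cell probabilities of a large sparse table with ordered categories can be estimated well by borrowing information from neighboring cells. Suppose that a $d$-dimensional table has $K$ cells and $N$ observations, and that its probabilities come from a density with $r$ bounded derivatives. The best rate for the MSSE is then $K^{-1}N^{-2r/(2r+d)}$. Hall and Titterington (1987) attained it for $d=1$ with kernels that take negative values when $r>2$. The nonnegative kernel estimators of Burman (1987) have the slower rate $K^{-1}N^{-4/(d+4)}$.

Dong and Simonoff (1995) asked whether the faster rate can be had without negative probabilities. Following Terrell and Scott (1980), they multiplied powers of kernel estimates with different smoothing parameters. For $r=4$, their geometric combination has error of order $K^{-1}N^{-8/(d+8)}$ in probability, and in mean when $d\le4$ and boundary conditions hold. Projection onto the set of probability distributions also removes negative values, and never increases squared error [Gajek (1986); Glad, Hjort and Ushakov (2003)]. For a single table, therefore, nonnegativity is known to be free.

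Tables are seldom used singly, however. A survey of $D$ variables yields many cross-classifications, and one would like to smooth each from its own counts and find that the results agree on shared margins. Mass-preserving product kernel estimators with a common smoothing parameter have this property, whatever the sign of the kernel. Geometric combination and projection lose it. We call the property collapsibility, as Asmussen and Edwards (1983) did for maximum likelihood estimates in log-linear models.

In this paper we show that the loss is in general unavoidable, and determine its price. We consider periodic densities that are bounded away from zero, and tables with sufficiently many categories. If $D$ is a large constant, the best nonnegative collapsible rule has MSSE of exact order
$$K^{-1}\bigl(N^{-2r/(2r+d)}+N^{-4/(d+2)}\bigr).$$
The second term does not depend on the smoothness. If $D$ is at least a suitable multiple of $N^{5/(d+4)}$, as it may be for a method offered for any number of variables, the exact order is Burman's. Thus the second order barrier, usually attributed to positive *linear* smoothing, follows from positivity and agreement of margins alone.

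We know of no earlier minimax theory for this class of rules. The closest results are of other kinds. McConway (1981) showed that a rule for pooling opinions that commutes with all coarsenings of the sample space must be linear. The obstacles to realizing given margins by a nonnegative table are discussed by Cox (2003), and their connection with Bell inequalities by Fritz and Chaves (2013). Abowd et al. (2021) proved that nonnegative consistent output has a cost in accuracy under differential privacy. The only source of error here is sampling.

Section 2 gives the definitions and states the results. Section 3 constructs the estimator that is optimal for fixed $D$. Section 4 discusses the scope of the results. The risk bounds are proved in the Appendix.

## 2. Collapsible smoothing rules.

### 2.1. Tables, rules and risk.

Let $\mathbb T=\mathbb R/\mathbb Z$, and measure distance on $\mathbb T^d$ by the largest coordinate distance. Fix an integer $r\ge2$ and a number $L>1$. Let $\mathcal F_d$ be the class of densities $f\in C^r(\mathbb T^d)$ such that $f\ge1/L$ and all partial derivatives of orders $0,\dots,r$ are bounded by $L$ in absolute value. Divide each axis into $k$ equal intervals. This gives $K=k^d$ cells $I$, with probabilities $p(I)=\int_I f$.

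There are $D$ variables, each with $k$ categories. A *rule* specifies, for each nonempty $S\subset\{1,\dots,D\}$, a function that takes the table of counts of the variables in $S$ to a real table $\hat p_S$ with total 1. It may depend on $N,k,D,d,r$ and $L$.

The rule is *nonnegative* if every $\hat p_S$ is nonnegative for all data. It is *collapsible* if, for all data and all $J\subset S$, the $J$-margin of $\hat p_S$ equals $\hat p_J$. No linearity, continuity or symmetry is assumed.

The normalized risk on $d$-way tables is
$$R_d=\max_{|S|=d}\ \sup_{f\in\mathcal F_d}\ K\,E\sum_I\bigl(\hat p_S(I)-p(I)\bigr)^2,$$
where the counts are multinomial with parameters $N$ and $p$. Thus the maximum MSSE is $K^{-1}R_d$. A collapsible rule has $R_s\le R_d$ for $s\le d$, as is seen by adjoining independent uniform variables and applying the Cauchy–Schwarz inequality. Let $R_d^*(D)$ be the infimum of $R_d$ over nonnegative collapsible rules.

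### 2.2. Each requirement alone.

Expand the cell proportions in a discrete Fourier series, with frequencies $\xi_j\in(-k/2,k/2]$. If $\xi$ has $s$ nonzero coordinates, keep its coefficient when $\max_j|\xi_j|\le N^{1/(2r+s)}$, and discard it otherwise. This rule is collapsible, since summing out variable $j$ selects the frequencies with $\xi_j=0$.

Each retained coefficient has variance at most $1/N$. The $r$th differences of $Kp$ are $O(k^{-r})$, so the true coefficients $\theta_\xi$ satisfy $\sum|\xi|^{2r}|\theta_\xi|^2=O(1)$. By Parseval's identity,
$$R_d=O(N^{-2r/(2r+d)})\quad\text{for every } d.\tag{1}$$
Projecting each table onto the simplex gives a rule that satisfies (1) and is nonnegative, but the projection does not preserve collapsibility.

### 2.3. Both requirements.

We let $N\to\infty$ with $d,r,L$ fixed and
$$kN^{-1/(d+2)}\to\infty.\tag{2}$$
This holds, for example, whenever the mean cell count $N/K$ is bounded.

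**THEOREM 1.** *Let $d\ge2$ and assume (2). There is a constant $D_0=D_0(d,r,L)$ such that, for every fixed $D\ge D_0$,*
$$R_d^*(D)\asymp N^{-2r/(2r+d)}+N^{-4/(d+2)}.$$
*The upper bound holds for every fixed $D\ge d$.*

The new exponent has the following informal explanation. A rule with error $h^2$ on two-way tables can move observations only a distance of order $h$. Now consider the association between two variables, within cubes of side $h$ for the other $d-2$. Its sampling error is $(Nh^{d-2})^{-1/2}$. A collapsible rule can cancel only as much of this as the product of two displacements, which is $h^2$. Equating the two gives $h^4=N^{-4/(d+2)}$.

With many variables, even the gain over kernel estimation disappears.

**THEOREM 2.** *Let $d\ge2$ and assume (2). If $D\ge2^{d+4}d^2N^{5/(d+4)}$, then*
$$R_d^*(D)\asymp N^{-4/(d+4)}.$$
*This rate is attained by a nonnegative product kernel estimator.*

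Comparison of the two exponents in Theorem 1 gives the following.

**COROLLARY 3.** *Let $d\ge2$, fix $D\ge D_0$ and assume (2). A nonnegative collapsible rule can have MSSE of order $K^{-1}N^{-2r/(2r+d)}$ uniformly over $\mathcal F_d$ if and only if $(r-2)(d-2)\le4$. For $r=4$ the condition is $d\le4$.*

The restriction $d\le4$ in Dong and Simonoff (1995) comes from a bound used in their proof. Its agreement with Corollary 3 appears to be a coincidence.

The signed rule in (1) is optimal in all dimensions at once. No nonnegative collapsible rule comes close to this when $D$ is large.

**THEOREM 4.** *For $d\ge2$ there are constants $D_0$ and $c>0$, depending only on $d,r,L$, such that every nonnegative collapsible rule for $D\ge D_0$ variables satisfies, for all $N$ and $k$,*
$$1+R_d\ge\frac{c}{N\,(R_2^{1/4}+k^{-1})^d}.$$

For example, let $r=4$ and suppose that such a rule has the optimal two-way risk $R_2=O(N^{-4/5})$. Then $R_6\to\infty$ whenever $k^6/N\to\infty$. On sparse six-way tables, its maximum risk is of larger order than that of the uniform table, which ignores the data.

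## 3. A d-dimensional margin-corrected kernel estimator.

In this section $D$ is fixed and $N$ is large. We start with an undersmoothed nonnegative kernel estimate. We then remove most of its noise by local corrections that leave lower margins unchanged and are too small to create negative values.

### 3.1. Passing to continuous data.

Replace each recorded category by its midpoint plus independent triangular noise on $[-1/k,1/k]$. This gives points $X_1,\dots,X_N\in\mathbb T^D$. If the $S$-table has probabilities $p$, then the subvectors $X_{iS}$ have density $\mathcal Ip$, the periodic multilinear interpolant of $Kp$. For any real table $u$, and for $p$ arising from $f\in\mathcal F_d$,
$$\|\mathcal Iu\|_2^2\le K\sum_Iu(I)^2,\qquad L^{-1}\le\mathcal Ip\le L,\qquad\|\mathcal Ip-f\|_\infty=O(k^{-2}).\tag{3}$$

We construct densities $\hat f_S$, each a symmetric function of $X_{1S},\dots,X_{NS}$, that agree under marginalization. Let $\hat p_S(I)$ be the average of $\int_I\hat f_S$ over the added noise. This is a nonnegative collapsible rule. By Jensen's inequality its normalized risk at $f$ is at most $E\|\hat f_S-f\|_2^2$.

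### 3.2. Two kernel estimates.

Put $\rho=N^{-r/(2r+d)}+N^{-2/(d+2)}$. Let $T$ be the largest integer with $4^{-T}\ge\rho$, and let $h=2^{-T}$. Then $h^2\asymp\rho$ and $Nh^{d+2}\ge1$.

For $0\le t\le T$, let $P_t$ be the uniform density on $[-2^{1-t},2^{1-t}]$, wrapped around $\mathbb T$. Define
$$\tilde f_{S,t}(x)=\frac1N\sum_i\prod_{j\in S}P_t(x_j-X_{ij}),\qquad\tilde f_S=\sum_{t=0}^Tw_t\tilde f_{S,t}.$$
The weights are
$$w_t=C_12^t\lambda_t\ \ (t<T),\qquad w_T=1-\sum_{t<T}w_t,$$
where $\lambda_t=2^{3t/4}\rho$ and $C_1=(d+1)2^{d+1}8^DL$. Since $\sum_{t\le T}2^t\lambda_t=O(h^{1/4})$, we also have $w_T\ge C_12^T\lambda_T$ for large $N$.

Let $\check f_S$ be the product kernel estimate based on a bounded, compactly supported kernel of order $r$, with smoothing parameter $N^{-1/(2r+d)}$. It is accurate but may be negative. We would like to subtract
$$c_S=\tilde f_S-\check f_S$$
from $\tilde f_S$. All three of these families agree under marginalization.

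### 3.3. Corrections that respect the margins.

Let $Q$ be a dyadic cube of side $2^{-t}$ in $\mathbb T^J$, containing $n_Q$ of the points $X_{iJ}$. A *piece attached to $Q$* is a function $\varphi$ on $\mathbb T^J$, computed from the variables in $J$, such that:

- $\varphi$ integrates to zero in each coordinate separately;
- $\varphi$ is supported within distance $2^{-t}$ of $Q$;
- $|\varphi|\le2^{d+t}\lambda_t$.

For $S\supset J$, let $\kappa_Q$ be the histogram density of the variables in $S\setminus J$ among those $n_Q$ observations, with dyadic bins of side $2^{-t}$. Put $\kappa_Q=1$ if $S=J$ or $n_Q=0$. The *lift* of the piece to $S$ is
$$\varphi(x_J)\,\kappa_Q(x_{S\setminus J})\,1\{n_Q\ge N|Q|/(2L)\}.$$
We attach at most $d+1$ pieces to each cube. The estimate $\hat f_S$ is $\tilde f_S$ minus the lifts of all pieces with $J\subset S$ and $t\le T$.

Integration over $x_j$ annihilates a lift if $j\in J$, and otherwise gives the lift to $S\setminus\{j\}$. Hence the $\hat f_S$ agree under marginalization.

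They are also nonnegative. Since $P_t\ge2^{t-2}$ within distance $2^{1-t}$ of zero, a lift is bounded in absolute value by
$$2^{d+t}\lambda_t\cdot2L\cdot4^D\cdot\frac1N\sum_{i:X_{iJ}\in Q}\ \prod_{j\in S}P_t(x_j-X_{ij}).$$
The sum of these bounds over the pieces of level $t$ is at most $w_t\tilde f_{S,t}$. Therefore, for all data,
$$0\le\hat f_S\le2\tilde f_S.\tag{4}$$

### 3.4. Choosing the pieces.

Let $M_t^j$ denote averaging in coordinate $j$ over dyadic intervals of length $2^{-t}$. Put $M_t^J=\prod_{j\in J}M_t^j$ and $\Delta_t^J=\prod_{j\in J}(1-M_t^j)$. For $|S|=d$ and $t\le T$, define
$$\Omega_t=\Delta_t^S+\sum_{j\in S}M_t^j\Delta_t^{S\setminus j}=1-\sum_{J\subset S,\ |J|\ge2}M_t^J\Delta_t^{S\setminus J}.\tag{5}$$
Set $\Omega_{T+1}=0$ and $\Delta_{T+1}^J=0$. The operator $\Omega_t$ projects onto the tensor Haar functions that have level at least $t$ in at least $d-1$ coordinates, so these projections are nested. With $c_t=(\Omega_t-\Omega_{t+1})c_S$,
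$$c_S=(1-\Omega_0)c_S+\sum_{t=0}^Tc_t,\qquad\Omega_tc_t=c_t.\tag{6}$$

Fix $t$. For $j\in S$, $J=S\setminus\{j\}$ and $y\in\{0,2^{-t},\dots,1\}$, put
$$a^\circ=\Delta_t^Sc_t,\qquad b_J^\circ=\int_0^1\Delta_t^Jc_t\,dx_j,\qquad F_j^\circ(y,x_J)=\int_0^y\Delta_t^Jc_t\,dx_j-y\,b_J^\circ(x_J).$$
By (5), $b_J^\circ=(\Delta_t^J-\Delta_{t+1}^J)c_J$. It therefore depends only on the variables in $J$, and not on $S$.

For $x_j\in[y,y+2^{-t})$, write $\nabla F=2^t\{F(y+2^{-t},x_J)-F(y,x_J)\}$. Then (5) and (6) give
$$c_t=a^\circ+\sum_{j\in S}\bigl(\nabla F_j^\circ+b^\circ_{S\setminus j}\bigr).\tag{7}$$

Let $[u]_\lambda$ denote $u$ truncated to $[-\lambda,\lambda]$, and define
$$a=\Delta_t^S[a^\circ]_{2^t\lambda_t},\qquad b_J=\Delta_t^J[b_J^\circ]_{\lambda_t},\qquad F_j=\Delta_t^J[F_j^\circ]_{\lambda_t}.$$
For $x_J$ in a level $t$ cube $Q\subset\mathbb T^J$, also define
$$H_j(y,x_J)=F_j(y,x_J)-b_J(x_J)\int_0^y(\kappa_Q(x_j)-1)\,dx_j.$$
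Then $|H_j|\le2^d\lambda_t$, and $H_j$ vanishes at $y=0$ and $y=1$. The pieces of level $t$ are the following.

1. For $|J|=d-1$ and each cube $Q\subset\mathbb T^J$, the function $b_J1_Q$, attached to $Q$.
2. For $|S|=d$ and each cube $Q\subset\mathbb T^S$, the function $a1_Q$, attached to $Q$.
3. For $|S|=d$, $j\in S$, $J=S\setminus\{j\}$, each cube $Q\subset\mathbb T^J$ and each grid point $0<y<1$, the function
$$2^tH_j(y,x_J)\,1_Q(x_J)\,\bigl(1_{[y-2^{-t},y)}-1_{[y,y+2^{-t})}\bigr)(x_j),$$
attached to $[y,y+2^{-t})\times Q$.

These satisfy the conditions of Section 3.3. For given $S$ and $j$, the pieces of the third kind sum to $\nabla H_j=\nabla F_j-b_J(\kappa_Q-1)$. The lifts of the pieces of the first kind sum to $b_J\kappa_Q$. Thus, if all the indicators in the lifts equal 1, the total subtracted from $\tilde f_S$ at level $t$ is
$$a+\sum_{j\in S}\bigl(\nabla F_j+b_{S\setminus j}\bigr),\tag{8}$$
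which is the truncated version of (7).

## 4. Scope of the results.

An analyst who wants higher order accuracy in a large system of tables has three choices. One is to allow negative entries. Another is to accept small disagreements between margins, as geometric combination does. The third is to let the estimate of a table depend on variables that do not appear in it, for example by fitting all the tables jointly. Our lower bounds do not apply to these choices.

Periodicity plays the part of a boundary condition, and is used in the upper bounds. The lower bounds hold automatically for any larger class, including smooth densities on $[0,1]^d$ with no boundary conditions and no positive lower bound.

The constants $D_0$ and $C_1$ are large. The estimator of Section 3 establishes a rate, and we make no claim about its performance in small samples. We have not determined the rate when $D<D_0$, or when $D$ grows more slowly than in Theorem 2.

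## APPENDIX

### A.1. Upper bounds.

**PROOF OF THE UPPER BOUND IN THEOREM 2.** Use $\tilde f_{S,t}$ alone, with $2^t\asymp N^{1/(d+4)}$. It is nonnegative and collapsible for every $D$. Its bias is $O(4^{-t}+k^{-2})$ and its variance is $O(2^{td}/N)$. □

**PROOF OF THE UPPER BOUND IN THEOREM 1.** Fix $S$ with $|S|=d$, and $f\in\mathcal F_d$. For a random function $u$, put $\|u\|_*=\sup_x(E|u(x)|^{16})^{1/16}$. Averaging operators are contractions in this norm. By Rosenthal's inequality, if $|\zeta|\le V=O(N)$ and $E|\zeta|=O(1)$, then the centered mean of $N$ independent copies of $\zeta$ has $L^{16}$ norm $O((V/N)^{1/2})$.

It follows from this, (2) and (3) that $\|\check f_S-f\|_*=O(\rho)$. The bias of $\tilde f_S$ is uniformly $O(\sum w_t4^{-t}+k^{-2})=O(\rho)$.

Averaging the kernel of $\tilde f_S$ at level $s$ in two coordinates gives a kernel bounded by $4^sh^{2-d}$. Integrating it over $[0,y]$ in one coordinate and averaging at level $s$ in another gives a kernel bounded by $2^sh^{2-d}$. Since $(Nh^{d-2})^{-1/2}\le h^2$, we obtain, for $j\ne l$ and $s\le T$,
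$$\|M_s^jM_s^lc_S\|_*=O(2^s\rho),\qquad\Bigl\|\int_0^yM_s^lc_S\,dx_j\Bigr\|_*=O(2^{s/2}\rho).\tag{9}$$
For $s=T$, the same bounds hold with the averaging operators omitted.

Write $c_t=(1-\Omega_{t+1})c_S-(1-\Omega_t)c_S$ and use the last expression in (5). If $y$ is a multiple of $2^{-t}$ and $s\ge t$, then $\int_0^yM_s^ju\,dx_j=\int_0^yu\,dx_j$. Hence (9) gives
$$\|(1-\Omega_0)c_S\|_*=O(\rho),\qquad\|a^\circ\|_*=O(2^t\rho),\qquad\|b_J^\circ\|_*+\|F_j^\circ\|_*=O(2^{t/2}\rho).$$

Each of $a^\circ,b_J^\circ,F_j^\circ$ thus has norm $O(2^{-t/4}\lambda)$, where $\lambda$ is its truncation level. Since $E|u-[u]_\lambda|^2\le\lambda^{-14}E|u|^{16}$, truncation changes it by $O(2^{-2t}\lambda)$ in root mean square. Each is also fixed by the bounded operator $\Delta$ that is applied after truncation. Allowing a factor $2^{t+1}$ for $\nabla$, the root mean square difference between (7) and (8) is
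$$O(2^{-t}\lambda_t)=O(2^{-t/4}\rho),$$
and the sum over $t$ is $O(\rho)$.

Suppose that every level $T$ cube in $\mathbb T^S$ contains at least $Nh^d/(2L)$ observations. Then all indicators in the lifts to $S$ equal 1. By (6), this event contributes $O(\rho^2)$ to $E\|\hat f_S-f\|_2^2$.

The complementary event has probability at most $h^{-d}\exp\{-Nh^d/(8L)\}$, where $Nh^d\ge h^{-2}$. By (4), $\hat f_S\le2h^{-d}$, so its contribution is negligible. □

### A.2. Identities that an accurate rule must preserve.

Fix a nonnegative collapsible rule, and put
$$\delta=R_2^{1/2}+k^{-2},\qquad e(x)=\exp(2\pi\sqrt{-1}\,x).$$
Averaging over all relabelings of the variables preserves nonnegativity and collapsibility, and increases no $R_s$. We may therefore assume that the rule is invariant under relabeling.

A *column* is an element of $\mathbb T^N$, and its coordinates are indexed by *rows*. Given at most $D$ distinct columns, categorize them, apply the rule, draw a cell from the estimated table, and draw a point uniformly from that cell. Denote the coordinate of this point that belongs to column $X$ by $U(X)$, the *output* of $X$. Equal columns are given the same output.

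Nonnegativity makes this draw possible. Collapsibility says that **the joint law of some of the outputs does not depend on which other columns are present**. When the columns are random, $P$ and $E$ refer to both sources of randomness.

The outputs of all possible columns need not have a joint law. Each step in Sections A.2–A.4, however, involves a number of columns that is bounded in terms of $r$, $L$ and the dimension. We take $D_0$ to be the largest of these numbers. The consistency just noted allows the steps to be chained. Constants in $O(\cdot)$ do not depend on $N$, $k$ or the rule.

A random column is *uniform* if its entries are independent and uniform on $\mathbb T$. Different uniform columns may be arbitrarily dependent. For $s$ *independent* uniform columns, the conditional density $\hat f$ of the outputs satisfies
$$E\|\hat f-1\|_2^2\le R_s.\tag{10}$$

Let $\alpha=\min(1/4,1-1/L)$. Call a density on $\mathbb T^2$ *flat* if its difference from 1, and all derivatives of that difference up to order $r$, are continuous and bounded by $\alpha$. Flat densities form a convex subset of $\mathcal F_2$.

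**LEMMA 1.** *Suppose that the rows of a pair of columns $(Z,Z')$ are independent, with flat densities $f_1,\dots,f_N$ whose average is $\bar f$. For each fixed smooth $\Psi$,*
$$E\Psi(U(Z),U(Z'))=\int\Psi\bar f+O(\delta).$$

**PROOF.** The rule depends only on counts, so we may permute the rows at random. We use Theorem 1.2(1) of Han and Niles-Weed (2024), in the following form. If $\chi^2(f_i\|f_j)\le b<1$ for all $i,j$, then the $\chi^2$ divergence of the randomly permuted sample from an i.i.d. sample with density $\bar f$ is at most $10\sum_{l\ge2}b^l$. Here we may take $b=1/3$, so the divergence is less than 2.

Let $\Pi$ denote averaging over cells. By the Cauchy–Schwarz inequality, $E\|\hat f-\Pi\bar f\|_2\le(3R_2)^{1/2}$. Finally,
$$\int\Psi(\bar f-\Pi\bar f)=\int(\Psi-\Pi\Psi)(\bar f-\Pi\bar f)=O(k^{-2}).\qquad\square$$

The next lemma hides an exact linear relation among variables whose two-way tables are smooth and nearly uniform.

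**LEMMA 2.** *There is a $w_0\in(0,1)$ with the following property. For each $\beta>0$, there are an integer $n$ and laws on $\mathbb T^{5n}$, indexed by complex $w$ with $|w|\le w_0$, under which $\sum_te(Z_t)=w$ almost surely. All their one- and two-dimensional marginal densities are within $\beta$ of 1 in $C^r$ norm, as functions of $w$ and the arguments jointly.*

**PROOF.** Let $\sigma(z)=\sum_{t=1}^5e(z_t)$. Let $\mathcal O\subset\mathbb T^5$ be the open set on which no two of the $e(z_t)$ are linearly dependent over $\mathbb R$. It contains the regular pentagon, at which $\sigma=0$. Choose a smooth density with compact support in $\mathcal O$ that is invariant under a common rotation and positive at that pentagon.

For $s\ne t$, the map $z\mapsto(\sigma(z),z_s,z_t)$ is a submersion on $\mathcal O$, since the other three coordinates move $\sigma$ in directions that span $\mathbb C$. Hence $(\sigma,z_s,z_t)$ has a smooth density, and $\sigma$ has a smooth density that is positive near 0. For $|w|\le w_0$, the conditional law given $\sigma=w$, defined by the coarea formula, therefore has pair densities that are jointly smooth in $w$ and the arguments. At $w=0$ its one-dimensional marginals are uniform, by rotation invariance.

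Now divide $5n$ coordinates at random into $n$ groups of five. Draw the groups independently, one randomly chosen group with sum $w$ and the others with sum 0. With probability $1-O(1/n)$, two given coordinates lie in different groups of sum 0, and are then independent and uniform. Their density is thus $1+O(1/n)$ in $C^r$ norm. □

**LEMMA 3.** *Let $\psi_1,\dots,\psi_a$ be fixed smooth complex functions on $\mathbb T$. If uniform columns $X^1,\dots,X^a$ satisfy $\sum_j\psi_j(X_i^j)=0$ in every row, then*
$$E\Bigl|\sum_j\psi_j(U(X^j))\Bigr|^2=O(\delta),$$
*whatever their joint law.*

**PROOF.** Rescale so that every $\psi_j$ has $C^r$ norm at most $w_0$. Given the $X^j$, generate columns $Z^{j1},\dots,Z^{j,5n}$ by Lemma 2, independently for each $j$ and each row $i$, with $w=\psi_j(X_i^j)$. If $\beta$ is small enough, depending only on $r$ and $L$, then:

- unconditionally, any two of $X^j,Z^{j1},\dots,Z^{j,5n}$ have i.i.d. rows with a flat density;
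- given all the $X^j$, any two of the $Z$ columns have independent rows with flat densities.

Consider
$$E\Bigl|\psi_j(U(X^j))-\sum_te(U(Z^{jt}))\Bigr|^2\qquad\text{and}\qquad E\Bigl|\sum_{j,t}e(U(Z^{jt}))\Bigr|^2.$$
Each expands into a bounded number of terms that involve at most two columns. By Lemma 1, applied conditionally in the second case, each differs by $O(\delta)$ from the same expression with the outputs replaced by a random row of the data. That expression is zero. The triangle inequality completes the proof. □

**LEMMA 4.** *Let $X,X'$ be uniform columns whose rows $(X_i,X_i')$ are i.i.d. and lie in a set $F\subset\mathbb T^2$. Except with probability $O(\delta)$, the point $(U(X),U(X'))$ is within $0.01$ of $F$.*

**PROOF.** Divide $\mathbb T$ into 300 equal arcs. For each arc $H$, let $H^+$ be the concentric arc of length $0.01$, and fix a smooth $\chi_H$ that equals 1 on $H$ and vanishes off $H^+$. It suffices to show that the outputs fall in $H\times H'$ with probability $O(\delta)$ whenever $H^+\times H'^+$ misses $F$.

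Choose $s$ so that $H^+$ and $H'^++s$ are disjoint. Put $W_i=X_i$ if $X_i\in H^+$, and $W_i=X_i'+s$ if $X_i'\in H'^+$. These events are disjoint. If neither occurs, draw $W_i$ uniformly from the rest of the circle.

Then $W$ is a uniform column, and $\chi_H(X_i)=\chi_H(W_i)$ and $\chi_{H'}(X_i')=\chi_{H'}(W_i-s)$ in every row. At least one of $\chi_H(U(W))$ and $\chi_{H'}(U(W)-s)$ is zero. Lemma 3 and Chebyshev's inequality give the result. □

For a column $X$ and a set $v$ of rows, write $X_v=X+\frac12 1_v$. Let $B_X(v)$ be 1 if $U(X_v)$ and $U(X)$ are more than $1/4$ apart, and 0 otherwise.

Fix a uniform column $Y$ that is independent of all the data columns and sets to which the following results are applied. Write $B=B_Y$. The next lemma says that $B(v)$ behaves like the answer to the question of whether the output was generated by a row in $v$.

**LEMMA 5.** (a) *Given a bounded number of sets of rows, except with probability $O(\delta)$ there is a row $i$ such that $B(v)=1\{i\in v\}$ for all of these sets.*

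(b) *If $X$ and $X_v$ are both uniform, then*
$$E\bigl|e(U(X_v))-(1-2B(v))\,e(U(X))\bigr|^2=O(\delta).$$

**PROOF.** Suppose that $X$ and $X_v$ are uniform. Apply Lemma 3 to the identity $e(2X_v)=e(2X)$, and use $\min_\pm|z\pm z'|\le|z^2-z'^2|$ for $|z|=|z'|=1$. This gives
$$E\bigl|e(U(X_v))-(1-2B_X(v))\,e(U(X))\bigr|^2=O(\delta).\tag{11}$$

Every $Y_v$ is uniform. For disjoint $v$ and $v'$,
$$e(Y_v)+e(Y_{v'})=e(Y)+e(Y_{v\cup v'}),\qquad e(Y_{\{1,\dots,N\}})=-e(Y).$$
By Lemma 3 and (11), each of the relations $B(v\cup v')=B(v)+B(v')$ and $B(\{1,\dots,N\})=1$ fails with probability $O(\delta)$. Also $B(\emptyset)=0$. Applying these relations in the algebra generated by the given sets proves (a).

For (b), represent $Y-X$ by $G\in[0,1)^N$. This vector is uniform and independent of $(X,v)$. Put $X^{(s)}=X+sG/20$ for $s=0,\dots,20$. Lemma 4 applies to $(X^{(s)},X^{(s+1)})$ and to $(X_v^{(s)},X_v^{(s+1)})$. Except with probability $O(\delta)$, the two outputs in each such pair are within $0.07$ of each other.

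By (11), with a similar exception, each difference $U(X_v^{(s)})-U(X^{(s)})$ is within $0.01$ of $0$ or of $1/2$. Consecutive differences are within $0.14$ of each other, so all are near the same one of these two points. Thus $B_X(v)=B_Y(v)$ except with probability $O(\delta)$, and (b) follows from (11). □

### A.3. The estimate stays near the data.

**PROPOSITION 6.** *Let $X=(X^1,\dots,X^m)$ consist of uniform columns, with rows $X_i\in\mathbb T^m$ and output $U\in\mathbb T^m$. Let $G\subset\mathbb T^m$ be a set that may depend on $X$. If $D\ge D_0(m,r,L)$, then for $0<\ell<1/2$,*
$$P\bigl\{B(\{i:X_i\in G\})=1,\ \operatorname{dist}(U,G)>\ell\bigr\}=O(\delta/\ell^2).$$

A union bound over the cubes that make up $G$ would be far too weak. We use random linear combinations instead, an idea taken from linearity and proximity testing [Blum, Luby and Rubinfeld (1993); Ben-Sasson, Bentov, Horesh and Riabzev (2018)].

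**PROOF.** *Step 1: one arc.* Let $W$ be a uniform column, $H$ a fixed arc and $v=\{i:W_i\in H\}$. We claim that, except with probability $O(\delta)$,
$$B(v)=1\ \Longrightarrow\ \operatorname{dist}(U(W),H)\le1/16.\tag{12}$$

Choose each $Z_i$ at random from the two solutions of $2Z_i=W_i$. Then $Z$ and $Z_v$ are uniform. Their rows are i.i.d. pairs in
$$\{(z,z):z\in\mathbb T\}\cup\{(z,z+\tfrac12):2z\in H\}.$$
Discard exceptional events of probability $O(\delta)$. By Lemma 4, the pair of outputs is within $0.01$ of this set. If $B(v)=1$, then by Lemma 5(b) it is near the second part, so $2U(Z)$ is within $0.02$ of $H$. By Lemma 3, $U(W)$ is within $0.01$ of $2U(Z)$. This proves (12).

*Step 2: magnification.* For any uniform $W$, Lemma 3 gives $E\operatorname{dist}(U(2W),2U(W))^2=O(\delta)$. By induction and Minkowski's inequality,
$$E\operatorname{dist}\bigl(U(2^tX^j),\,2^tU(X^j)\bigr)^2=O(4^t\delta).\tag{13}$$
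The induction step involves only the columns $X^j$, $2^tX^j$ and $2^{t+1}X^j$.

*Step 3: decoding a cube.* For $t\ge2$, let $a_t(i)=\lfloor2^tX_i\rfloor\in(\mathbb Z/2^t)^m$. The residues $a_t(i)\bmod4$ divide the rows into $4^m$ sets. If $B$ equals 1 on exactly one of them, let $\varrho_t$ be its residue, and otherwise let $\varrho_t=0$. Among the elements of $(\mathbb Z/2^t)^m$ congruent to $\varrho_t$ modulo 4, choose $\hat a_t$ so that $\hat a_t+\frac12$ is nearest to $2^tU$ in each coordinate.

Apply (12) to $W=2^{t-2}X^j$ and the four quarter circles, and use Lemma 5(a) and (13). Except with probability $O(4^t\delta)$, each $2^{t-2}U(X^j)$ is within $1/8$ of the quarter circle specified by $\varrho_t$. In that case,
$$|2^tU-\hat a_t-\tfrac12|\le1\quad\text{in each coordinate, modulo }2^t.\tag{14}$$

If (14) holds at levels $t$ and $t+1$, then corresponding coordinates of $\lfloor\hat a_{t+1}/2\rfloor$ and $\hat a_t$ differ by at most $1+\frac12+\frac14<2$. They also have the same parity, except with probability $O(\delta)$, because by Lemma 5(a) the residues $\varrho_t$ and $\varrho_{t+1}$ belong to a common row. Hence
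$$P\{\lfloor\hat a_{t+1}/2\rfloor\ne\hat a_t\}=O(4^t\delta).\tag{15}$$

*Step 4: arbitrary sets of cubes.* For $g:(\mathbb Z/2^t)^m\to\{0,1\}$, write $B[g]=B(\{i:g(a_t(i))=1\})$. Call $g$ *wrong* if $B[g]\ne g(\hat a_t)$. Let $\epsilon_t$ be the supremum of $P(g\text{ is wrong})$ over all $g$, where $g$ may depend on $X$. By Lemma 5(a), $\epsilon_2=O(\delta)$.

Given $g$ at level $t+1$, define $g_b(a)=g(2a+b)$ at level $t$, for $b\in\{0,1\}^m$. For $\mathcal B\subset\{0,1\}^m$, put $g_{\mathcal B}=\sum_{b\in\mathcal B}g_b\bmod2$. Let $\hat b=\varrho_{t+1}\bmod2$. By Lemma 5(a) and (15), except with probability $O(4^t\delta)$,
$$B[g]=B[g_{\hat b}],\qquad g(\hat a_{t+1})=g_{\hat b}(\hat a_t),\qquad B[g_{\mathcal B}]=\sum_{b\in\mathcal B}B[g_b]\bmod2\ \text{ for all }\mathcal B.$$
On this event, if $g$ is wrong then some $g_b$ is wrong, and then exactly half of the $g_{\mathcal B}$ are wrong. Averaging over $\mathcal B$ gives
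$$\epsilon_{t+1}\le2\epsilon_t+O(4^t\delta).$$
Therefore $\epsilon_t=O(4^t\delta)$.

Finally, take the least $t$ with $2^{1-t}\le\ell$, and let $g$ indicate the level $t$ cubes that meet $G$. Except with probability $O(\delta/\ell^2)$, the relation $B(\{i:X_i\in G\})=1$ implies $B[g]=1$, hence $g(\hat a_t)=1$, and hence $\operatorname{dist}(U,G)\le\ell$ by (14). □

Taking $G$ to be the set of data points, and using Lemma 5(a), we obtain
$$P\bigl\{\min_i\operatorname{dist}(U,X_i)>\ell\bigr\}=O(\delta/\ell^2).\tag{16}$$
This is trivially true for $\ell\ge1/2$ as well.

**PROOF OF THEOREM 4.** Take $d$ independent uniform columns, and let $\ell$ be a large constant multiple of $\delta^{1/2}$. By (16), with probability at least $1/2$ the output lies in a data-dependent set of volume at most $N(2\ell)^d$. The Cauchy–Schwarz inequality and (10) give $1/4\le N(2\ell)^d(1+R_d)$. □

### A.4. The lower bound for a fixed number of variables.

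We use two known results.

(i) The minimax mean integrated squared error for density estimation over $\mathcal F_d$ is of order $N^{-2r/(2r+d)}$; see, for example, Yang and Barron (1999).

(ii) Let $\nu$ be a real function on an algebra of sets, with $\nu(\emptyset)=0$ and $|\nu(v\cup v')-\nu(v)-\nu(v')|\le\epsilon$ for all disjoint $v,v'$. Then there is an additive set function $\mu$ with $\sup_v|\nu(v)-\mu(v)|\le45\epsilon$ [Kalton and Roberts (1983)].

The comparison of four tables below is modeled on the inequality of Clauser, Horne, Shimony and Holt (1969).

**PROOF OF THE LOWER BOUND IN THEOREM 1.** Applying (i) and (3) to the density estimate $\mathcal I\hat p_S$ gives $R_d+k^{-4}\ge cN^{-2r/(2r+d)}$. By (2), $k^{-4}=o(N^{-4/(d+2)})$. This settles the case $d=2$. For $d\ge3$ it remains to prove that $R_d\ge cN^{-4/(d+2)}$.

Suppose instead that $R_d=o(N^{-4/(d+2)})$ for some rules along a subsequence. Put
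$$q=\lceil N^{1/(d+2)}\rceil,\qquad n=Nq^{2-d},\qquad\eta=n^{-1/2}\asymp q^{-2}.$$
Both $\delta$ and $R_d^{1/2}$ are then $o(\eta)$.

*Step 1: the chance association.* Take $d$ independent uniform columns. Call the first $d-2$ collectively $X$, and the last two $Z$ and $Z'$. Let $\tau_i=\operatorname{sign}\cos2\pi(Z_i-Z_i')$.

Divide $\mathbb T^{d-2}$ into cubes of side $1/q$. For a cube $Q$, let $n_Q$ be the number of rows with $X_i\in Q$, and let $s_Q$ be the sum of their $\tau_i$. Call $Q$ *active* if
$$n/2\le n_Q\le2n\qquad\text{and}\qquad\sqrt n\le|s_Q|\le2\sqrt n.$$
By the central limit theorem, the probability of this tends to a constant $\gamma>0$.

Let $g=\operatorname{sign}s_Q$ on active cubes and $g=0$ elsewhere. Define
$$\Gamma(x,z,z')=g(x)\cos2\pi(z-z'),\qquad V=\{i:\Gamma(X_i,Z_i,Z_i')>0\}.$$
In each active cube, choose $|s_Q|$ of the $(n_Q+|s_Q|)/2$ rows of $V$ at random. Let $A$ be the set of chosen rows. Then
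$$\pi_i:=P(i\in A\mid X,Z,Z')\in[\eta/2,\,8\eta]\ \text{ for }i\in V,\qquad\pi_i=0\ \text{ for }i\notin V.\tag{17}$$

*Step 2: four tables.* Put $\tilde Z=Z_{A^c}$ and $\tilde Z'=Z'_{A^c}$. We claim that each of
$$(X,Z,Z'),\quad(X,\tilde Z,Z'),\quad(X,Z,\tilde Z'),\quad(X,\tilde Z,\tilde Z')$$
consists of $d$ independent uniform columns.

For the last, $\tilde Z-\tilde Z'=Z-Z'$, and $Z'$ is independent of $(X,Z-Z',A)$. So $\tilde Z'$ is uniform and independent of $(X,\tilde Z-\tilde Z')$.

For the second, condition on $X$, $Z'$ and $2Z$. The $\tau_i$ are then independent fair signs, and they determine $Z$. Passing to $\tilde Z$ reverses the signs outside $A$. This preserves $s_Q$ in active cubes, where the signs outside $A$ sum to zero, and negates $s_Q$ in the other cubes. Activity depends on $s_Q$ only through $|s_Q|$, so the law of the sums is preserved. The construction is invariant under permutations of rows within cubes, so the new signs are uniformly distributed given their sums. The third case is symmetric.

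Let $\Theta$ be the sum of the values of $\Gamma$ at the outputs of these four tables. Since $|\Gamma|\le1$ and $\int\Gamma=0$ for all data, (10) gives
$$|E\Theta|\le4R_d^{1/2}=o(\eta).\tag{18}$$
The sum factors as
$$\Theta=g(U(X))\operatorname{Re}\Bigl[\{e(U(Z))+e(U(\tilde Z))\}\,\overline{\{e(U(Z'))+e(U(\tilde Z'))\}}\Bigr].$$
By Lemma 5, the two expressions in braces equal $2B(A)e(U(Z))+\zeta$ and $2B(A)e(U(Z'))+\zeta'$, where $E|\zeta|^2+E|\zeta'|^2=O(\delta)$. Writing $\Gamma^*=\Gamma(U(X),U(Z),U(Z'))$, we have
$$|\Theta-4B(A)\Gamma^*|\le2B(A)(|\zeta|+|\zeta'|)+|\zeta\zeta'|.\tag{19}$$

*Step 3: from $A$ to $V$.* Let $\Phi$ be one of $1$, $\Gamma_+^*$ and $\Gamma_-^*$, where the subscripts denote positive and negative parts. For nonrandom $v$, put
$$\nu(v)=E\{B(v)\Phi\mid X,Z,Z'\}.$$
The event $B(v\cup v')\ne B(v)+B(v')$ concerns only shifts of $Y$. By collapsibility, its probability is unaffected by the conditioning. Hence (ii) applies with $\epsilon=O(\delta)$, uniformly in the data. With $\mu$ as in (ii),
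$$E\{B(A)\Phi\mid X,Z,Z'\}=\sum_i\pi_i\mu(\{i\})+O(\delta)=\int_0^1\nu(\{i:\pi_i>s\})\,ds+O(\delta).$$
For $v\subset V$ we have $0\le\nu(v)\le\nu(V)+O(\delta)$. Thus (17) gives
$$\tfrac12\eta\,E\{B(V)\Phi\}-O(\delta)\le E\{B(A)\Phi\}\le8\eta\,E\{B(V)\Phi\}+O(\delta).\tag{20}$$
In particular, $EB(A)=O(\eta)$. The right side of (19) therefore has mean $O(\sqrt{\eta\delta}+\delta)$, and (18) yields
$$E\{B(A)\Gamma^*\}=o(\eta).\tag{21}$$

*Step 4: the contradiction.* Choose $\ell$ with $\ell q\to0$ and $\delta/\ell^2\to0$. Apply Proposition 6 in dimension $d$ to $G=\{\Gamma>0\}$ and to its complement. Except with probability $o(1)$, either $B(V)=1\{\Gamma^*>0\}$, or the output is within $\ell$ of the boundary of $G$.

That boundary lies in the faces of the cubes and the set $\{\cos2\pi(z-z')=0\}$. Its $\ell$-neighborhood has volume $O(\ell q)$, and so has probability $o(1)$ by (10). Using (10) once more,
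$$E\{B(V)\Gamma_-^*\}\to0,\qquad E\{B(V)\Gamma_+^*\}=E\int\Gamma_++o(1)\to\gamma/\pi.$$
Now (20) gives $E\{B(A)\Gamma^*\}\ge\eta\{\gamma/(2\pi)-o(1)\}$, which contradicts (21). □

### A.5. The lower bound for many variables.

The last step below is a counting argument of the type used by Welch (1974).

**PROOF OF THE LOWER BOUND IN THEOREM 2.** Suppose that $R_d=o(N^{-4/(d+4)})$ along a subsequence. Put $q=\lceil N^{1/(d+4)}\rceil$. Then $\delta q^2\to0$, and we can choose $\ell$ with $\ell q\to0$ and $\delta/\ell^2\to0$.

Take $D$ independent uniform columns. Call the first $a=2d+9$ collectively $W$, and the others $X^1,\dots,X^n$, where $n=D-a$. With probability at least $1-N^2(4\ell)^a\to1$, the rows of $W$ are more than $2\ell$ apart. Let $\iota$ be the row of $W$ that is nearest to $U(W)$.

Since $D\to\infty$, we may apply (16) to the $a+1$ columns $(W,X^j)$. With probability $1-o(1)$, uniformly in $j$, the output $U(X^j)$ is within $\ell$ of $X^j_\iota$.

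Divide $\mathbb T$ into $q$ equal bins. By (10), $U(X^j)$ is within $\ell$ of a bin boundary with probability $o(1)$. Let $\mathcal E$ be the event that $U(X^j)$ and $X^j_\iota$ share a bin for at least $3n/4$ values of $j$. Markov's inequality gives $P(\mathcal E)\to1$.

Given the data, draw two independent outputs from the full $D$-way estimate. Let $\theta$ be the fraction of the $n$ coordinates in which they share a bin. If both draws lie in $\mathcal E$ and have the same $\iota$, then $\theta\ge1/2$. There are $N$ possible values of $\iota$, so for large $N$,
$$P(\theta\ge1/2)\ge E\sum_iP(\mathcal E,\iota=i\mid\text{data})^2\ge\frac{P(\mathcal E)^2}N\ge\frac1{2N}.$$
Also $E\theta\ge1/q$, since two independent draws from any law on $q$ bins agree with at least this probability. For large $q$, convexity gives
$$\theta^d\ge q^{-d}+dq^{1-d}(\theta-q^{-1})+2^{-d-1}1\{\theta\ge1/2\}.$$
Consequently,
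$$q^dE\theta^d\ge1+2^{-d-2}q^d/N\ge1+2^{-d-2}N^{-4/(d+4)}.\tag{22}$$

On the other hand, $E\theta^d$ is the probability that the two draws agree in $d$ coordinates sampled with replacement. If $s$ of these coordinates are distinct, (10) bounds that probability by $q^{-s}(1+R_d)$. Each sampled coordinate repeats an earlier one with conditional probability at most $d/n$. Hence
$$q^dE\theta^d\le(1+R_d)(1+dq/n)^d\le1+\{2^{-d-4}+o(1)\}N^{-4/(d+4)},$$
by the assumption on $D$. This contradicts (22). □
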